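# Vanilla Lasso for feature screening under monotone multi-index models: minimax rates and constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feature screening when the class probability is an arbitrary monotone function of $k$ linear indices of $s$ out of $p$ features, each feature acting in one unknown direction. The case $k=s$ covers every coordinatewise monotone model of $s$ features. For Gaussian features with unknown, well-conditioned covariance, vanilla Lasso selects $O(s)$ features and raises the Bayes risk by only $O(\sqrt{ks\log(ep/s)/n})$. No smoothness or minimum signal strength is needed. If $p/s$ is large and $k\gtrsim\log^2(s\log(ep/s))$, no procedure that keeps as many features has a better rate. For independent features and under somewhat stronger asymptotic conditions, Lasso is within a factor $1.09$ of minimax, and for $k=s$ its minimax efficiency is exactly $8/(3\pi)$. A bounded departure from normality of size $\eta$ adds $O(\sqrt k\,\eta)$, and no procedure avoids this term if also $k\gtrsim\log^2 n$.

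## 1 Introduction

High-dimensional classifiers are often built in two steps. A cheap linear method such as the Lasso (Tibshirani, 1996) discards most features, and a flexible model is trained on the rest. The second step cannot recover what the first has thrown away.

Least squares is well understood under the single index model $E(y|x)=F(x^T\beta)$ with Gaussian features. It estimates a multiple of $\beta$ (Brillinger, 1982), and so does the Lasso (Plan and Vershynin, 2016; Neykov, Liu and Cai, 2016). Liu and Jia (2015) studied this for classification. They closed by suggesting vanilla Lasso as a screening step before more complex models are fitted. Under such models the Bayes rule need not resemble a halfspace, and single index theory does not apply. How much accuracy does the linear first step lose, and could a nonlinear first step lose less?

Some structure is needed. Under smoothness alone, variable selection takes a sample exponential in the number $s$ of relevant features (Comminges and Dalalyan, 2012). Shape constraints help. Xu, Chen and Lafferty (2016) screen convex regressions with $\mathrm{poly}(s,\log p)$ observations. For monotone functions of independent features, relevance is visible marginally. This fact is standard in learning theory (Mossel, O'Donnell and Servedio, 2004); see also Biau (2026) on estimation under an influence budget. Gamarnik and Gaudio (2019) recover the support in sparse isotonic regression under a minimum signal condition. Gamarnik and Gaudio (2020) introduced monotone multi-index models and gave an estimator for fixed $s$ and $k$, independent features and a positive definite mean Hessian. To our knowledge, the minimax cost of screening has not been determined for either monotone model.

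We determine it for Gaussian features, when $p/s$ is large and $k$ is at least of order $\log^2(s\log(ep/s))$. Losing at most a small $\epsilon$ of Bayes accuracy while keeping $O(s)$ features takes

$$n\asymp ks\log(ep/s)/\epsilon^2$$

observations, and vanilla Lasso achieves this without knowing $k$. The lower bound holds against all procedures, whatever their computational cost. For independent features and $k=s$ we also find the asymptotic constant. It shows that the best screen saves only about 15% of the observations that vanilla Lasso needs.

Section 2 states the main results and Section 3 proves them. Section 4 gives examples, and Section 5 concludes.

## 2 Vanilla Lasso for monotone multi-index models

Let $(x_i,y_i)$, $i=1,\dots,n$, be i.i.d. copies of $(X,Y)\in\mathbb R^p\times\{-1,1\}$, and let $f(x)=E(Y|X=x)$. For $1\le k\le s$, we write $f\in\mathcal M(s,k)$ if

$$f(x)=F(\beta_1^Tx,\dots,\beta_k^Tx),$$

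where

- $F:\mathbb R^k\to[-1,1]$ is Borel and nondecreasing in each argument;
- all $\beta_l$ are supported on one set $S$ with $|S|=s$;
- for each $j$, the nonzero numbers among $\beta_{1j},\dots,\beta_{kj}$ have the same sign.

All of these objects are unknown. The class $\mathcal M(s,1)$ is the monotone single index model. The class $\mathcal M(s,s)$ consists of all functions of $s$ features that are monotone, in either direction, in each feature.

The law of $X$ belongs to $\mathcal D(\kappa,\eta)$ if it has a density $\rho\le2$ with respect to some $N(0,\Sigma)$, the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, and $\int(\rho-1)^2\,dN(0,\Sigma)\le\eta^2$. Gaussian designs have $\eta=0$.

The *regret* of a feature set $A$ is the Bayes risk based on $X_A$ minus the Bayes risk based on $X$:

$$R(A)=\tfrac12\big(E|f(X)|-E|E(f(X)|X_A)|\big).$$

A *screening rule* with budget $m$ is any data-dependent, possibly randomized, set $\tilde A$ with $|\tilde A|\le m$. Vanilla Lasso is

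$$\hat\theta(\lambda)=\arg\min_{\theta'}\ \frac1{2n}\sum_{i=1}^n(y_i-x_i^T\theta')^2+\lambda\|\theta'\|_1 .$$

Since $X$ has a density, the solution is almost surely unique for all $\lambda>0$ (Tibshirani, 2013), and hence continuous in $\lambda$. Let $\hat\lambda$ be the smallest $\lambda\ge1/n$ at which it has at most $m$ nonzero entries. The *Lasso screen* is $\hat A=\operatorname{supp}\hat\theta(\hat\lambda)$. Its only parameter is $m$. Throughout,

$$L=\log(ep/m),\qquad \delta=\sqrt{ksL/n}.$$

**Theorem 1.** *(a) For each $\kappa\ge1$ there is $C_\kappa$ such that, if $C_\kappa s\le m\le p$, then for every $f\in\mathcal M(s,k)$ and every design in $\mathcal D(\kappa,\eta)$,*

$$E\,R(\hat A)\le C_\kappa\sqrt k\,\big(\sqrt{mL/n}+\eta\big).$$

*(b) There are absolute constants $c,C>0$ such that the following holds if $s\le m\le p/C$ and $k\ge C\log^2(sL)$. For $X\sim N(0,I)$, every screening rule satisfies*

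$$\sup_{f\in\mathcal M(s,k)}E\,R(\tilde A)\ge c\min\{1,\delta\}.$$

*If also $k\ge C\log^2(2n)$, the supremum over $f\in\mathcal M(s,k)$ and designs in $\mathcal D(1,\eta)$ is at least $c\min\{1,\delta+\sqrt k\,\eta\}$.*

The two parts match when $m$ is a constant multiple of $s$. The next theorem gives constants. Let $\Phi$ be the standard normal distribution function, and put $\tilde X_j=\sqrt3\,(2\Phi(X_j)-1)$.

**Theorem 2.** *Let $X\sim N(0,I)$. Consider a sequence of problems with*

$$2s\le m=O(s),\qquad p/s\to\infty,\qquad k/\log^2(sL)\to\infty,\qquad\delta\to0,$$

*in which $k$ divides $s$ or $s/k\to\infty$. Suprema are over $\mathcal M(s,k)$.*

*(a) Every screening rule has $\sup E\,R(\tilde A)\ge(\sqrt{2/3}-o(1))\,\delta$.*

*(b) The Lasso screen has $\sup E\,R(\hat A)=(\sqrt\pi/2+o(1))\,\delta$. No other choice of $\lambda$ within the budget gives a smaller constant.*

*(c) If $k=s$, the Lasso screen applied to the features $\tilde X_j$ attains the bound in (a). The minimax regret is therefore $(\sqrt{2/3}+o(1))\,s\sqrt{L/n}$.*

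The ratio of the two constants is $\sqrt{3\pi/8}<1.09$. In terms of sample size, vanilla Lasso has minimax efficiency at least $8/(3\pi)\approx0.85$, with equality when $k=s$.

**Remark 1.** The upper bounds combine Stein's identity, an inequality of Pisier (1986), and a sparse eigenvalue analysis in the spirit of Zhang and Huang (2008). The main work is in the lower bounds. They use the random monotone formulas of Talagrand (1996) and Blum, Burch and Langford (1998). Letting each term point to further variables is an idea from monotonicity testing (Chen, Waingarten and Xie, 2017). The fractional moment in Lemma 2 follows Gallager (1965).

**Remark 2.** The regret measures what screening loses irrevocably, as when a pilot study decides which features a larger study will record. It does not include the error of training the final classifier.

**Remark 3.** Without any condition on $k$, Theorem 5(c) below gives the lower bound $c\min\{1,\sqrt{sL/n}\}$ for $s\le m\le p/C$. So for Gaussian designs and a budget $m\asymp s$ allowed by Theorem 1, Lasso is rate optimal for bounded $k$, and within a factor $O(\log(sL))$ of optimal for every $k$.

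## 3 Proofs

We write $\|\cdot\|$ for the Euclidean or operator norm. The main results follow from four statements.

**Theorem 3.** *Let $X\sim N(0,\Sigma)$, $f\in\mathcal M(s,k)$ and $\theta=\Sigma^{-1}E[Xf(X)]$. Then $\theta$ is supported on $S$, and for every $A$,*

$$R(A)\le\sqrt{\pi k\|\Sigma\|/8}\;\|\theta_{A^c}\|.$$

*If $\Sigma=I$, then $\tilde\theta=E[\tilde Xf(X)]$ is supported on $S$ and $R(A)\le\|\tilde\theta_{A^c}\|_1/\sqrt3$.*

**Theorem 4.** *(a) In the setting of Theorem 1(a), with $\theta$ computed under $N(0,\Sigma)$,*

$$E\|\theta_{\hat A^c}\|\le C_\kappa\big(\sqrt{mL/n}+\eta\big).$$

*(b) If $X\sim N(0,I)$, $2s\le m=O(s)$, $L\to\infty$ and $sL/n\to0$, then uniformly in $f$,*

$$E\|\theta_{\hat A^c}\|\le(1+o(1))\sqrt{2sL/n}.$$

*The same holds for $\tilde\theta$ when the Lasso is applied to $\tilde X$.*

**Theorem 5.** *Let $X\sim N(0,I)$, $s\le m$, $p/m\to\infty$ and $\delta\to0$. Put $b=\lfloor s/k\rfloor$ and $\delta'=k\sqrt{bL/n}$.*

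*(a) If $k/\log^2(sL)\to\infty$, every rule has $\sup E\,R(\tilde A)\ge(\sqrt{2/3}-o(1))\delta'$.*

*(b) If moreover $2s\le m=O(s)$ and the rule returns $\operatorname{supp}\hat\theta(\lambda)$ for some data-dependent $\lambda>0$, then $\sqrt{2/3}$ can be replaced by $\sqrt\pi/2$.*

*(c) If $k=1$, every rule has $\sup E\,R(\tilde A)\ge(1/2-o(1))\delta$.*

**Theorem 6.** *Let $s\le m$, $p/m\to\infty$, $k\le n$, $k/\log^2(2n)\to\infty$ and $\eta\ge n^{-1/2}$. Eventually every rule has worst-case expected regret at least $c\min\{1,\sqrt k\,\eta\}$ over $\mathcal M(s,k)$ and $\mathcal D(1,\eta)$, where $c>0$ is absolute.*

We first combine these statements. The excess risk of a classifier $g$ is $E[|f|\mathbf 1\{g\ne\operatorname{sign}f\}]$. Since $\rho\le2$, the regret of any $A$ is at most twice its regret under $N(0,\Sigma)$. Thus Theorems 3 and 4(a) give Theorem 1(a).

Theorems 3 and 4(b), together with $\|\tilde\theta_{A^c}\|_1\le\sqrt s\,\|\tilde\theta_{A^c}\|$, give the upper bounds in Theorem 2. Theorem 5 gives the lower bounds, because $\delta'/\delta\to1$ there.

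For Theorem 1(b), note that $\delta'\ge\delta/\sqrt2$. Hence for some $C$ the minimax regret is at least $\delta/2$ whenever $p/m\ge C$, $k\ge C\log^2(sL)$ and $n\ge CksL$. Otherwise a sequence of counterexamples with $C\to\infty$ would contradict Theorem 5(a). The minimax regret is nonincreasing in $n$, so for smaller $n$ it is at least a constant. This proves the first claim, and Remark 3 follows from Theorem 5(c) in the same way. The second claim follows from the first if $n<k$ or $\eta<n^{-1/2}$. Otherwise it follows from the first claim and Theorem 6, by the same argument with sequences.

### 3.1 Proof of Theorem 3

Write $f_A=E(f|X_A)$, so that $R(A)\le\frac12E|f-f_A|$.

Suppose first that $F$ is smooth with bounded gradient. Put $c_l=E\,\partial_lF(\beta_1^TX,\dots,\beta_k^TX)\ge0$. Stein's identity gives $\theta=E\nabla f=\sum_lc_l\beta_l$, which is supported on $S$.

Pisier's inequality states that $E|g-Eg|\le\sqrt{\pi/2}\,E\|\nabla g\|$ for a smooth function $g$ of a standard Gaussian vector. Given $X_A$, the vector $X_{A^c}$ is Gaussian with covariance at most $\|\Sigma\|I$. Since $\partial_lF\ge0$,

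$$E|f-f_A|\le\sqrt{\pi\|\Sigma\|/2}\;E\|\nabla_{A^c}f\|\le\sqrt{\pi\|\Sigma\|/2}\,\sum_lc_l\|\beta_{l,A^c}\|.$$

By the sign condition, the vectors $\beta_{l,A^c}$ have nonnegative inner products. Hence

$$\Big(\sum_lc_l\|\beta_{l,A^c}\|\Big)^2\le k\sum_lc_l^2\|\beta_{l,A^c}\|^2\le k\|\theta_{A^c}\|^2,$$

which proves the bound.

For general $F$, discard the zero $\beta_l$. Replace $F$ by $F_\varepsilon(u)=EF(u+\varepsilon V)$, where $V$ has a smooth density supported in $[0,1]^k$. Choose $\sigma\in\{\pm1\}^p$ with $\sigma_j\beta_{lj}\ge0$ for all $j,l$. Then

$$f(x)\le f_\varepsilon(x)\le f\big(x+\varepsilon\sigma/\min_l\|\beta_l\|_1\big).$$

Gaussian shifts are continuous in total variation, so $f_\varepsilon\to f$ boundedly and in $L^1$. Both conclusions pass to the limit.

Now let $\Sigma=I$. If $g$ is monotone and $U,U'$ are independent and uniform on $[0,1]$, then

$$E|g(U)-g(U')|=\big|E[(g(U)-g(U'))\operatorname{sign}(U-U')]\big|=2\big|E[g(U)(2U-1)]\big|.$$

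The direction of $f$ in $X_j$ does not depend on the other features. So resampling $X_j$ changes $f$ by $2|\tilde\theta_j|/\sqrt3$ in $L^1$. Resampling the features in $A^c$ one at a time gives $E|f-f_A|\le2\|\tilde\theta_{A^c}\|_1/\sqrt3$. ∎

### 3.2 Proof of Theorem 4

**A deterministic bound.** Let $\mathbf X$ be the design matrix. Put $\hat\Sigma=\mathbf X^T\mathbf X/n$, $r=y-\mathbf X\theta$ and $\xi=\mathbf X^Tr/n$. Suppose that all principal submatrices of $\hat\Sigma$ of order at most $3m$ have eigenvalues in $[u-v,u+v]$, where $0<v<u$. Put

$$\gamma=\frac v{u-v},\qquad h=\gamma\sqrt{\frac s{m-s}},$$

and assume $m\ge2s$ and $h\le1/2$. For a level $\lambda_0\ge1/n$, put

$$e_*=\|\xi_S\|+\Big(\sum_{j\notin S}(|\xi_j|-\lambda_0)_+^2\Big)^{1/2}.$$

Suppose $\theta'$ minimizes the Lasso objective among vectors supported on $B=S\cup\operatorname{supp}\theta'$, and $|B|\le2m$. Let $\Delta=\theta'-\theta$ and $\zeta=(\hat\Sigma_{BB}-uI)\Delta_B$. With $\operatorname{soft}_\lambda(t)=\operatorname{sign}(t)(|t|-\lambda)_+$, the optimality conditions read

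$$u\theta'_j=\operatorname{soft}_\lambda(u\theta_j+\xi_j-\zeta_j),\qquad j\in B.\tag{3.1}$$

Thus $u|\Delta_j|\le\lambda+|\xi_j|+|\zeta_j|$ on $S$, and $u|\Delta_j|\le(|\xi_j|-\lambda)_++|\zeta_j|$ on $B\setminus S$. Taking norms and rearranging,

$$\|\zeta\|\le v\|\Delta\|\le\gamma\big(\lambda\sqrt s+e_*+(\lambda_0-\lambda)_+\sqrt{2m}\big).\tag{3.2}$$

Define $\lambda_1>\lambda_0$ by $(1-h)\lambda_1\sqrt s=\lambda_0\sqrt s+(1+\gamma)e_*$. Let $\theta'$ minimize the objective at $\lambda_1$ subject to $|S\cup\operatorname{supp}\theta'|\le m+1$. By (3.1), each $j\in B\setminus S$ has $|\xi_j|+|\zeta_j|>\lambda_1$. Hence

$$(\lambda_1-\lambda_0)\sqrt{|B\setminus S|}\le e_*+\|\zeta\|\le\gamma\lambda_1\sqrt s+(1+\gamma)e_*\le(\lambda_1-\lambda_0)\sqrt{m-s}.$$

So $|B|\le m$, and any one coordinate of $\theta'$ can be varied without violating the constraint. Therefore $\theta'$ satisfies all the optimality conditions of the unconstrained Lasso, and $\hat\lambda\le\lambda_1$.

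Now apply (3.1) and (3.2) to $\hat\theta(\hat\lambda)$. Each $j\in S\setminus\hat A$ has $u|\theta_j|\le\hat\lambda+|\xi_j|+|\zeta_j|$. This gives

$$u\|\theta_{\hat A^c}\|\le(1+\gamma)(\lambda_1\sqrt s+e_*)+\gamma\lambda_0\sqrt{2m}.\tag{3.3}$$

We use one standard fact (Vershynin, 2012, Remark 5.40, and a union bound). Suppose the rows are i.i.d. sub-Gaussian, $\varepsilon>0$ and $n\ge CmL$. With probability at least $1-2e^{-cn}$, all principal submatrices of $\hat\Sigma-E\hat\Sigma$ of order at most $3m$ have norm at most $\varepsilon$. Here $c,C$ depend on $\varepsilon$ and the sub-Gaussian norm.

**Part (a).** Constants may depend on $\kappa$. Since $\theta^T\Sigma\theta\le1$, we have $\|\theta\|\le\sqrt\kappa$. So we may assume $n\ge CmL$ and ignore events of probability $O(e^{-cn})$.

Because $\rho\le2$, every unit projection of $X$ is sub-Gaussian and has a bounded density. Its second moment is therefore bounded above and below. The eigenvalue assumption then holds with $u,v$ depending only on $\kappa$, and $h\le1/2$ if $m\ge C_\kappa s$.

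Under $N(0,\Sigma)$ the vector $X(f-X^T\theta)$ has mean zero. With expectations on the right taken under that law, Hölder's inequality gives

$$\|E\xi\|=\sup_{\|t\|=1}E\big[(\rho-1)(t^TX)(f-X^T\theta)\big]\le C\eta.$$

Bernstein's inequality gives $P(|\xi_j-E\xi_j|>t)\le2e^{-cn\min(t^2,t)}$. Take $\lambda_0=C'\sqrt{L/n}\le1$ with $C'$ large. Integrating the tail,

$$E(|\xi_j-E\xi_j|-\lambda_0)_+^2\le Ce^{-L}/n.$$

Since $pe^{-L}\le m$ and $\operatorname{Var}\xi_j\le C/n$, we get $Ee_*\le C(\sqrt{m/n}+\eta)$. Now apply (3.3).

**Part (b).** Fix a small $\varepsilon$. Take $u=1$, $v=\varepsilon$ and $\lambda_0=(1+\varepsilon)\sqrt{2L/n}$. The residuals are sub-Gaussian with $Er_i^2=1-\|\theta\|^2$. So $\|r\|^2\le(1+\varepsilon)^2n$ except with probability $O(e^{-cn})$.

For $j\in S$ we have $E\xi_j^2\le C/n$. For $j\notin S$, column $j$ is independent of $r$, and $Ee^{tX_j}\le e^{t^2/2}$. On the event above, it follows that

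$$P(|\xi_j|>\lambda_0+t\mid r)\le2\exp\Big(-L-\frac{nt^2}{2(1+\varepsilon)^2}\Big).$$

So on that event $e_*$ has expectation $O(\sqrt{m/n})=o(\lambda_0\sqrt s)$. By (3.3),

$$E\|\theta_{\hat A^c}\|\le(1+O(\varepsilon)+o(1))\sqrt{2sL/n}.$$

Let $\varepsilon\to0$. The argument also applies to $\tilde X$, whose coordinates are independent, have unit variance and satisfy $Ee^{t\tilde X_j}\le e^{t^2/2}$. ∎

### 3.3 Proof of Theorem 5

We build a model in which a few address features decide which block of hidden features matters. The addressing is too complicated to learn, so the sample reveals only its average effect.

**Addresses and hidden features.** Let $k_0=\lfloor\sqrt k\rfloor$, and let $w=o(k_0)$ be a positive integer chosen below. Put $d=wk_0=o(k)$ and $K=k-d$. Arrange the bits $Z=(\mathbf 1\{X_j>0\})_{j\le d}$ in $w$ rows of length $k_0$. A random *term* $T(z)$ is the product of one uniformly chosen bit from each row. Each fixed term equals one with probability $2^{-w}$. The function $\psi(z)=P_T(T(z)=1)$ is nondecreasing, and

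$$E\psi(Z)=2^{-w},\qquad E\psi(Z)^2=4^{-w}(1+1/k_0)^w=4^{-w}(1+o(1)).\tag{3.4}$$

Take $s'=Kb$ positions, divided into $K$ blocks of size $b$. Note that $d+s'\le s$. Choose disjoint sets $G_1,\dots,G_{s'}$ of non-address features, each of size $M=\lfloor(p-d)/s'\rfloor$. Eventually $s'M\ge p/2$ and $\log M\ge L-2$. The *hidden features* $J_i\in G_i$ are chosen uniformly and independently.

Let $g$ be a function of $(X_{J_i})_{i\le s'}$ that is symmetric within each block. For a set $I$ of positions, let $I_l$ be its part in block $l$. Then

$$\operatorname{Var}E(g\mid X_{J_I})\le\sum_l\frac{|I_l|}b\,E\operatorname{Var}_lg,\tag{3.5}$$

where $\operatorname{Var}_l$ is the variance over block $l$ alone. To see this, use the orthogonal Hoeffding decomposition of $g$. The components that meet block $l$ have total variance $E\operatorname{Var}_lg$. Among those that meet it in $j\ge1$ positions, symmetry shows that the share lying within $I$ is at most $\binom{|I_l|}j/\binom bj\le|I_l|/b$.

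The first lemma lets us average over the terms.

**Lemma 1.** *Let $Q$ be a probability measure, and let $\omega_1,\dots,\omega_N$ be independent. Let $\varphi_\omega\ge0$ satisfy $E_\omega\varphi_\omega=1$ and $|\varphi_\omega-1|\le\Gamma$ pointwise. Suppose that changing one $\omega_t$ changes $\varphi_\omega$ on a set of $Q$-measure at most $2^{1-w}$. Let $P_\omega=\varphi_\omega Q/c_\omega$, where $c_\omega=\int\varphi_\omega\,dQ>0$. Assume either*

*(i) $c_\omega\equiv1$ and $n^2\Gamma^4N4^{-w}\to0$, or*

*(ii) $\Gamma=O(1)$ and $n^2N4^{-w}\to0$.*

*Then the total variation distance between $E_\omega P_\omega^n$ and $Q^n$ tends to zero.*

*Proof.* McDiarmid's (1989) inequality states that a centered function $W$ of independent variables, with bounded differences $d_t$, satisfies $Ee^{nW}\le\exp(n^2\sum d_t^2/8)$. Apply it to $W=\int\varphi_\omega\varphi_{\omega'}dQ-1$, where $\omega'$ is an independent copy of $\omega$.

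In case (i), $W=\int(\varphi_\omega-1)(\varphi_{\omega'}-1)dQ$, so its $2N$ differences are $O(\Gamma^22^{-w})$. In case (ii) they are $O(2^{-w})$. Thus $\bar\varphi=E_\omega\varphi_\omega^{\otimes n}$ satisfies

$$\int\bar\varphi^2\,dQ^n=E(1+W)^n\le Ee^{nW}\le1+o(1),\qquad\int\bar\varphi\,dQ^n=Ec_\omega^n\ge1.$$

So $\bar\varphi\to1$ in $L^2(Q^n)$. The density of the mixture differs from $\bar\varphi$ in $L^1$ by at most $E|c_\omega^n-1|\le(Ec_\omega^{2n}-1)^{1/2}$. This is zero in case (i). In case (ii) it is $o(1)$, by McDiarmid's inequality for $c_\omega-1$. ∎

The second lemma shows that below a sharp threshold almost all hidden features are missed.

**Lemma 2.** *Fix $\varepsilon\in(0,1)$ and let $L\to\infty$. Suppose that, given $J$, the regression function is $\bar f(Z,X_{J_1},\dots,X_{J_{s'}})$, where $\sup|\bar f|\to0$. Put $\bar f_I=E(\bar f\mid Z,X_{J_I})$. Suppose that, uniformly in $I$,*

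$$E(\bar f_I-\bar f_\emptyset)^2\le(2+o(1))(1-\varepsilon)|I|L/n.\tag{3.6}$$

*Then, for any screening rule, the fraction of hidden features selected tends to zero in probability.*

*Proof.* Let $Q$ be the law with $X\sim N(0,I)$ and regression function $\bar f_\emptyset$. It does not depend on $J$. Put $\ell_I=(1+Y\bar f_I)/(1+Y\bar f_\emptyset)$, and let $\Lambda_I$ be the product of $\ell_I$ over the sample. Write $\Lambda(J)$ for the full likelihood ratio, in which $I$ contains all positions.

Under $Q$, the variable $\ell_I$ is the conditional expectation of the one-sample likelihood ratio given $(Y,Z,X_{J_I})$. It tends to one uniformly. So under the true law, Taylor expansion gives

$$E\ell_I^\varepsilon=E_Q\ell_I^{1+\varepsilon}\le1+(1+o(1))\frac{\varepsilon(1+\varepsilon)}2E(\bar f_I-\bar f_\emptyset)^2.$$

Put $L_1=(1-\varepsilon^2/2)L$. Eventually $E\Lambda_I^\varepsilon\le e^{\varepsilon|I|L_1}$ for all $I$, and $L_1\le\log M$.

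Let $W_I$ be the average of $\Lambda(J')$ over all $J'$ with $J'_I=J_I$. It is the density of the law of $(J_I,\text{sample})$ with respect to the law $P_0$ under which $J_I$ is independent of a sample from $Q^n$.

Condition on $J$, the labels, the addresses and the columns $J_1,\dots,J_{s'}$. The remaining columns are independent standard Gaussians. So if $J'$ agrees with $J$ exactly on $I'\supseteq I$, the conditional mean of $\Lambda(J')$ is $\Lambda_{I'}$. Such $J'$ make up a fraction at most $M^{|I|-|I'|}$ of the average. By concavity and subadditivity of $t\mapsto t^\varepsilon$,

$$E_0W_I^{1+\varepsilon}=EW_I^\varepsilon\le\sum_{I'\supseteq I}M^{\varepsilon(|I|-|I'|)}E\Lambda_{I'}^\varepsilon\le2^{s'}e^{\varepsilon|I|L_1}.$$

Fix $\alpha>0$ and let $|I|\ge\alpha s'$. By the inequality of arithmetic and geometric means,

$$P_0(J_I\subseteq\tilde A)=E_0\prod_{i\in I}\frac{|\tilde A\cap G_i|}M\le\Big(\frac m{|I|M}\Big)^{|I|}\le\Big(\frac{2e^{1-L}}\alpha\Big)^{|I|}.$$

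Hölder's inequality now gives

$$P(J_I\subseteq\tilde A)^{1+\varepsilon}\le2^{s'}\exp\big\{-\varepsilon|I|\big(\varepsilon^2L/2-\log(2e/\alpha)\big)\big\}.$$

Since $L\to\infty$, the sum of $P(J_I\subseteq\tilde A)$ over the at most $2^{s'}$ such sets tends to zero. ∎

**Part (a): the model.** Fix a small $\varepsilon>0$ and put

$$w=\lceil8\log_2(sL)\rceil,\qquad N=\big\lceil2^w\max\{\sqrt\delta,1/k\}\big\rceil,\qquad q=N2^{-w}.$$

Then $w=o(k_0)$, $q\to0$ and $N\ge k^7$. Define $a$ by

$$aq=K\sqrt{24(1-\varepsilon)bL/n},\tag{3.7}$$

so that $a=O(\sqrt\delta)\to0$. Let $V_l$ be $b^{-1/2}$ times the sum of the hidden features in block $l$, and let $U_l=\Phi(V_l)$.

For $t\le N$, independently draw a term $T_t$, a uniform block $l_t$ and a uniform threshold $\tau_t\in[0,1]$. Put $\omega_t=(T_t,l_t,\tau_t)$ and

$$g_t=\mathbf 1\{U_{l_t}>\tau_t\}-(1-\tau_t),\qquad f_\omega=a\Big(\max_{t\le N}T_t(Z)(1+g_t)-1\Big).$$

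This is a nondecreasing function of $d$ coordinates and $K$ block sums, with values in $[-a,a]$. So $f_\omega\in\mathcal M(s,k)$. It suffices to bound the regret averaged over $(\omega,J)$.

**Part (a): the hidden features are missed.** Fix $J$ and put $\bar f=E_\omega f_\omega$. Apply Lemma 1(i), taking $Q$ to be the law with regression function $\bar f$, $\varphi_\omega=(1+yf_\omega)/(1+y\bar f)$ and $\Gamma=4a$. Changing $\omega_t$ matters only where the old or the new term equals one. Also

$$n^2a^4N4^{-w}=\frac{(na^2q^2)^2}{q^32^w}\le\frac{(24ksL)^2k^3}{(sL)^8}\to0.$$

So the law of $(J,\text{sample})$ is within $o(1)$ in total variation of the law obtained from $\bar f$.

Moving $U_l$ from $u$ to $u'$ changes $f_\omega$ by at most $a$. A change occurs only if some $t$ has $T_t(z)=1$, $l_t=l$ and $\tau_t$ between $u$ and $u'$. Hence $\bar f$ is $(aN\psi(z)/K)$-Lipschitz in each $U_l$. Since $\operatorname{Var}U_l=1/12$, (3.4) and (3.5) give

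$$E(\bar f_I-\bar f_\emptyset)^2\le(1+o(1))\frac{a^2q^2|I|}{12bK^2}.$$

By (3.7), this is (3.6). Let $\alpha_l$ be the fraction of block $l$ that lies in $\tilde A$. Lemma 2 yields

$$E\sum_l\alpha_l=o(K).\tag{3.8}$$

**Part (a): the regret.** Add the address features to $\tilde A$, which can only lower the regret. For a fixed set $A$, twice the regret is the mean of the nonnegative variable $E(|f|\mid X_A)-|E(f\mid X_A)|$. We keep only the events on which exactly one term equals one.

Let $\mu_t\le2^{-w}$ be the probability that this term is $T_t$. On that event $f_\omega=ag_t$. The variable $g_t$ is centered, with $E|g_t|=2\tau_t(1-\tau_t)$. By (3.5), its conditional mean given the selected features has $L^1$ norm at most $\sqrt{\alpha_{l_t}}$. With $N_l=\#\{t:l_t=l\}$, we obtain

$$R(\tilde A)\ge\frac a2\Big(\sum_t2\tau_t(1-\tau_t)\mu_t-2^{-w}\sum_lN_l\sqrt{\alpha_l}\Big).\tag{3.9}$$

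The thresholds are independent of the $\mu_t$, and $E\mu_t\ge E\psi-NE\psi^2=2^{-w}(1-o(1))$. So the first sum has mean $q(1/3-o(1))$. Next, $EN_l^2\le2N^2/K^2$. The Cauchy–Schwarz inequality and (3.8) give

$$E\sum_lN_l\sqrt{\alpha_l}\le(2N^2/K)^{1/2}\Big(E\sum_l\alpha_l\Big)^{1/2}=o(N).\tag{3.10}$$

Thus $E\,R(\tilde A)\ge(1-o(1))aq/6=(1-o(1))\sqrt{2(1-\varepsilon)/3}\;\delta'$. Let $\varepsilon\to0$.

**Part (b).** Put $\lambda_*=\sqrt{2L/n}$. Use the same model with all $\tau_t=1/2$ and with

$$aq=(1-3\varepsilon)K\sqrt{2\pi b}\,\lambda_*.$$

If (3.8) holds, then (3.9) and (3.10) give

$$E\,R(\tilde A)\ge(1-o(1))\,aq/4=(1-3\varepsilon-o(1))\frac{\sqrt\pi}2\,\delta'.$$

So it remains to prove (3.8) for Lasso supports.

As a function of $V_l$, $f_\omega$ is constant except for a jump at zero, of mean size at most $aN_l2^{-w}$. A hidden feature $j$ in block $l$ therefore has $0\le\theta_j\le aN_l2^{-w}/\sqrt{2\pi b}$. By Chebyshev's inequality, $\max_lN_l\le(1+\varepsilon)N/K$ with probability tending to one. In that case $\theta_j\le(1-2\varepsilon)\lambda_*$ for all hidden $j$.

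Use Section 3.2 with $u=1$, $\lambda_0=2\lambda_*$ and $v\to0$ slowly. With probability tending to one, the eigenvalue assumption holds and $e_*=o(\lambda_*\sqrt s)$. By (3.2), every Lasso solution within the budget then satisfies

$$\|\zeta\|\le v\|\Delta\|=o\big((\lambda+\lambda_*)\sqrt s\big).\tag{3.11}$$

Since $\|\theta\|\le a\to0$, we have $\|r\|^2/n\to1$ in probability. Given $r$, the $\xi_j$ with $j\notin S$ are independent $N(0,\|r\|^2/n^2)$. Each exceeds $(1-\varepsilon/2)\lambda_*$ with probability $\exp\{-((1-\varepsilon/2)^2+o(1))L\}$. As $p=me^{L-1}$, at least $2m$ of them do so, with probability tending to one.

Some $m$ of these features, forming a set $B'$, are not selected. On $B'$ we have $\Delta_j=0$ and $|\xi_j-(\hat\Sigma\Delta)_j|\le\lambda$. Hence

$$\big((1-\varepsilon/2)\lambda_*-\lambda\big)\sqrt m\le\|((\hat\Sigma-I)\Delta)_{B'}\|\le v\|\Delta\|.$$

With (3.11), this forces $\lambda\ge(1-\varepsilon)\lambda_*$. By (3.1), every selected hidden feature then has $|\xi_j|+|\zeta_j|\ge\lambda-\theta_j\ge\varepsilon\lambda$. But $\|\xi_S\|+\|\zeta\|=o(\lambda\sqrt s)$, so only $o(s)$ hidden features are selected. Since $s'\asymp s$, this proves (3.8).

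**Part (c).** Take $d=0$, one block of $s'=s$ positions, and $f=a\operatorname{sign}(V_1)$ with $a=\delta$. By (3.5), condition (3.6) holds with $\varepsilon=1/2$. Also by (3.5), $R(\tilde A)\ge\frac a2(1-\sqrt{\alpha_1})$. Lemma 2 shows that $\alpha_1\to0$ in probability. ∎

### 3.4 Proof of Theorem 6

Here we tilt the design so that even the average effect of the hidden features disappears.

Use the addresses and hidden features of Section 3.3 with $b=1$, $w=\lceil3\log_2n\rceil$ and $N=2^w$. By (3.4), $\nu(Z)=N\psi(Z)\to1$ in $L^2$. Call the event $\{1/2\le\nu\le2\}$ the *window*. Put $q=\min\{1/8,\eta\sqrt K/4\}$.

Draw $N$ independent terms $T_t$ and uniform positions $l_t$. Mark each $t$ independently with probability $q$. Let $g_t=\mathbf 1\{X_{J_{l_t}}>0\}$ if $t$ is marked, and $g_t=1$ otherwise. Define

$$D=\begin{cases}0,&\nu<1/2,\\ \max_tT_t(Z)g_t,&\text{on the window},\\ 1,&\nu>2.\end{cases}$$

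Since $\nu$ is nondecreasing, $f_\omega=2D-1$ belongs to $\mathcal M(s,k)$.

On the window, $E_\omega D=H_Z(V)$, where

$$H_z(v)=1-(1-\psi(z)v)^N,\qquad V=1-q+\frac qK\sum_l\mathbf 1\{X_{J_l}>0\}.$$

Under $N(0,I)$, the variable $V$ has mean $v_0=1-q/2$ and variance $q^2/(4K)$. For $z$ in the window, $v\in[7/8,1]$ and large $N$, the value $H_z(v)$ is bounded away from $0$ and $1$. Both $\log H_z$ and $\log(1-H_z)$ are $4$-Lipschitz there. Indeed, $H_z'/H_z\le1/v$ by concavity, and $H_z'/(1-H_z)=\nu/(1-\psi v)$.

Put $\tilde\rho=1$ off the window. On the window put

$$\tilde\rho=D\,\frac{H_Z(v_0)}{H_Z(V)}+(1-D)\,\frac{1-H_Z(v_0)}{1-H_Z(V)}.$$

Then $|\log\tilde\rho|\le4|V-v_0|\le1/4$. So $\rho=\tilde\rho/E\tilde\rho$ takes values in $[e^{-1/2},e^{1/2}]$, and

$$E(\rho-1)^2\le e^{1/2}E(\tilde\rho-1)^2\le16e\operatorname{Var}V=4eq^2/K\le\eta^2.$$

The design with density $\rho$ therefore lies in $\mathcal D(1,\eta)$.

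Let $Q$ be the law under which $X\sim N(0,I)$, and $P(Y=1|X)$ equals $H_Z(v_0)$ on the window and $D$ off it. It depends on neither $\omega$ nor $J$. The law of one observation is proportional to $\varphi_\omega Q$, where $\varphi_\omega=1$ off the window and, on it,

$$\varphi_\omega=\mathbf 1\{y=1\}\frac D{H_Z(V)}+\mathbf 1\{y=-1\}\frac{1-D}{1-H_Z(V)}.$$

This function is bounded and $E_\omega\varphi_\omega=1$. Also $n^2N4^{-w}\le1/n\to0$. By Lemma 1(ii), the law of the sample given $J$ is within $o(1)$ of $Q^n$. The expected fraction of hidden features selected is thus at most $m/(KM)+o(1)=o(1)$.

The labels are noiseless, so the regret is the least error of a classifier that uses the selected features. This is at least $e^{-1/2}$ times the same quantity under $N(0,I)$. Under that law, the error is $1/2$ wherever $Z$ is in the window, exactly one term equals one, and that term is marked and points to an unselected feature.

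Count first all marked terms, whether or not their features are selected. The expected probability of these events is

$$q\,E\big[\nu(1-\psi)^{N-1};\ \text{window}\big]=q(e^{-1}+o(1)).$$

Eventually $qN\ge K$. So the argument of (3.10), applied to the marked terms, shows that selected features account for only $o(q)$ of this probability. Hence $E\,R(\tilde A)\ge(e^{-3/2}/2-o(1))q$. ∎

## 4 Examples

We illustrate the results with three exact calculations. All features are standard normal, and they are independent unless stated otherwise.

*A nonlinear Bayes rule.* Let $Y=1$ exactly when $X_1>0$ and $X_2>0$. Then $\theta=(2\pi)^{-1/2}(1,1,0,\dots,0)$. The linear classifier $\operatorname{sign}(x^T\theta)$ has error $1/4$, although the Bayes error is zero. The regret of the Lasso screen still tends to zero at the rate of Theorem 1.

*Correlated features.* Let $X_1,X_2$ be jointly normal with correlation $-1/2$, and let $Y=\operatorname{sign}(2X_1+X_2)$. Then $X_2$ is independent of $Y$, so marginal screening cannot tell it from noise. Dropping it costs regret $1/6$. The Lasso target is $\theta=\sqrt{2/(3\pi)}\,(2,1,0,\dots,0)$, which retains it.

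*The sign condition.* The label $Y=\operatorname{sign}(1-|X_1|)$ is a nondecreasing function of the two indices $X_1$ and $-X_1$. Here $\theta=0$, while dropping $X_1$ costs $P(|X_1|>1)\approx0.32$. So Theorem 3 fails if a feature may act in both directions.

## 5 Conclusions

For monotone multi-index models with well-conditioned Gaussian features, vanilla Lasso is a safe first step with a budget of order $s$. Once $p/s$ is large and $k\gtrsim\log^2(sL)$, it is also minimax rate optimal. Under the conditions of Theorem 2, no other screen saves more than about 15% of the sample, and for $k=s$ a fixed transformation of each feature achieves that saving. When in addition $k\gtrsim\log^2n$, the sensitivity of Lasso to non-Gaussian features is shared by every procedure.

Two questions remain open. For $1\ll k\ll\log^2(sL)$ our bounds differ by a factor of at most $O(\log(sL))$. For $k<s$, Theorem 2 places the minimax constant between $\sqrt{2/3}$ and $\sqrt\pi/2$ but does not identify it.
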